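# INFORMATION THEORETIC INFERENCE IN HIGH DIMENSIONAL MULTIPLICATIVE MODELS: SHARP SPARSITY THRESHOLD UNDER DEPENDENCE AND UNBOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper determines how sparse a latent weight function must be to permit root-$n$ inference on its functionals in the multiplicative moment model of Qiu and Otsu. The data may be polynomially $\beta$-mixing and heavy tailed, the weight may be unbounded, and the $K$ moment functions may be collinear and exponentially many. No model is imposed on the regression function. For an $s$-sparse log weight, $q$ moments and mixing exponent $a$ with $2/q+1/a<1$, the minimax rate in high dimensions is $n^{-1/2}+(s\log K/n)^{1/2+\kappa}$, where $\kappa=\min\{1/2,(1-2/q)/(1+1/a)\}$. Centered asymptotically normal estimation is possible if and only if $s\log K=o(n^{2\kappa/(1+2\kappa)})$. Applications to treatment effects and stochastic discount factors are given.

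## 1. INTRODUCTION

1.1. **Motivation.** Let $g$ be a known $K$-vector of functions and $R$ an observable $K$-vector, possibly constant. Suppose that an unknown positive function $\omega$ satisfies

$$\mathbb E[\omega(X)g(X)]=\mathbb E[R]=r.\tag{1}$$

For a known scalar function $h$, the parameter to be estimated is

$$\theta=\mathbb E[\omega(X)h(X,Y)].\tag{2}$$

Qiu and Otsu (2018) approximate $\log\omega$ by a combination of $s$ elements of $g$ and fit it by $\ell_1$-penalized exponential tilting. Their main result, Theorem 4, shows that the plug-in estimator is asymptotically normal up to a random bias $\Upsilon$. It assumes independent data, bounded $g$ and $\log\omega$, compatibility and eigenvalue conditions, and uniform approximation of $\mathbb E[h|X]$ by the same $s$ elements of $g$. Its rate conditions imply $s^4\log K=o(\sqrt n)$.

We construct an estimator that has no bias term and works under moment and mixing conditions alone, given sparsity of $\log\omega$. We also prove that its sparsity requirement is necessary. That requirement depends jointly on tails and dependence. With $q$ moments and mixing exponent $a$, the familiar condition $s\log K=o(\sqrt n)$ suffices exactly when $q\ge 4a/(a-1)$. With four moments and $a>2$, the threshold is $n^{a/(2a+1)}$. Thus dependence can rule out root-$n$ inference even when it affects neither the central limit theorem for known $\omega$ nor the rate for estimating $\log\omega$.

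**Example 1** (Stochastic discount factor)**.** Let $X$ be a vector of excess returns, $g(X)=(1,X')'$ and $R=(1,0')'$. Then $\omega$ is a normalized discount factor and $\theta$ prices the payoff $h$. Returns are serially dependent and nearly collinear. Even for Gaussian returns, $\log\omega$ is unbounded. □

**Example 2** (Missing data)**.** Let $Y$ be observed when $D=1$, with response probability $\pi(X)$. Replace $X$ by $(X,D)$, and take the moment functions $Dg(X)$, $R=(1-D)g(X)$ and $h=DY$. Then (1) holds with $\omega=(1-\pi)/\pi$ on $\{D=1\}$ and $\omega=1$ elsewhere. If $Y$ is missing at random, its mean is $\mathbb E[DY]+\theta$. □

1.2. **Methodology.** Let $\mathcal G=\{\lambda'g\}$, and let $\mathcal G_s$ consist of its elements with at most $s$ nonzero coefficients. For $f=\lambda'g$, write $R(f)=\lambda'R$. By (1),

$$\psi_f=\omega(h-f)+R(f)$$

has mean $\theta$ for every $f\in\mathcal G$. If $\omega$ is replaced by $\hat\omega$, the leading bias is $\mathbb E[\omega(h-f)\log(\hat\omega/\omega)]$. We therefore look for an $f$ that makes $h-f$ nearly orthogonal to an unknown element of $\mathcal G_{2s}$.

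The procedure uses the quantities $(s,p,q,a,\zeta)$ of Section 2 and a small number $\varepsilon>0$. Put

$$d=s\log(K\vee n),\qquad \kappa=\min\Big\{\frac12,\ \frac{1-1/p-1/q}{1+1/a}\Big\}.\tag{3}$$

Let $T$ be the smallest odd integer with $T\ge d/\varepsilon$, and set

$$\ell=\lfloor\sqrt{\varepsilon n/T}\rfloor,\qquad \tau=\zeta\ell^{-2\kappa},\qquad \gamma=\{\varepsilon/(\ell\tau)\}^2,\qquad U=(\ell/\tau)^{1/(q-1)}.$$

A short block has $\ell$ consecutive observations and a long block has $\ell^2$. From the start of the sample take $T$ long blocks, and then $T$ rounds, each made of $\ell-1$ short blocks and one long block. Skip $\ell$ observations after every block. This uses at most $6\varepsilon n$ observations. Let $I$ be the set of remaining indices. We write $\mathbb E_B$ for the sample mean over $B$.

*Step 1 (weight).* Let $L_f=\exp(f)-R(f)$ be the tilting loss, and let $\operatorname{med}_B$ be the median over the first $T$ blocks. Choose $\hat f\in\mathcal G_s$ to minimize, up to an error $\ell^{-2}$,

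$$\sup_{f'\in\mathcal G_s}\operatorname{med}_B\mathbb E_B[L_f-L_{f'}].\tag{4}$$

Set $\hat\omega=\exp(\hat f)$ and $|v|_*=(\operatorname{med}_B\mathbb E_B[v^2])^{1/2}$. For each support of size $\min\{2s,K\}$, select functions $v$ on that support with $|v|_*\le1$, one at a time, so that $|v-v'|_*>1/n$ for all earlier selections $v'$. Stop when this is impossible or $n^{4s}$ functions have been selected. Let $V$ collect all selected functions, so that $\log|V|\le6d$.

*Step 2 (balancing).* In round $t$, let $\nu_t$ be the distribution on $V$ proportional to $2^{N_t(v)}$, where $N_t(v)$ counts the earlier rounds that flagged $v$. With the short blocks $B_0,\dots,B_{\ell-2}$ of the round, compute

$$\mu^0=0,\qquad \mu^1=\tfrac\gamma2u_0,\qquad \mu^{j+1}=2\mu^j-\mu^{j-1}+\gamma u_j,\qquad u_j=\sum_{v\in V}\nu_t(v)\,\mathbb E_{B_j}[\hat\omega(h-\mu^j)v]\,v.\tag{5}$$

Set $\mu_t=\sum_{j<\ell}w_j\mu^j$, where $w_0=1/\ell$ and $w_j=2(\ell-j)/\ell^2$ for $j\ge1$. With the long block $B$ of the round, flag every $v$ such that $|\mathbb E_B[\hat\omega(h-\mu_t)v]|>\tau/\varepsilon^2$. After the last round, draw $\hat\mu$ uniformly from $\mu_1,\dots,\mu_T$.

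*Step 3 (evaluation).* Let $[x]_U$ denote $x$ clipped to $[-U,U]$. The estimator is

$$\hat\theta=\mathbb E_I\big[[\hat\psi]_U\big],\qquad \hat\psi=\hat\omega(h-\hat\mu)+R(\hat\mu).\tag{6}$$

The recursion (5) is a momentum method without damping. In $\ell$ steps it reaches the balance for which gradient descent needs $\ell^2$ steps. Each step can therefore use a whole block, and this is how we accommodate slow mixing without a logarithmic loss.

Section 2 studies $\hat\theta$, and Section 3 gives the matching lower bound. Sections 4 and 5 return to the examples. Proofs are in the Appendix.

1.3. **Related literature.** The journal version of the source paper, Qiu and Otsu (2022), considers strong mixing data, general divergences and debiased versions of the penalized estimator. Our mixing notion is stronger than theirs, so the formal comparison below is with the 2018 theorem.

For independent data, the closest results are those of Wang and Shah (2024) and Liu, Wang and Wang (2023). They obtain root-$n$ inference on treatment effects with an arbitrary outcome regression when $s\log K=o(\sqrt n)$, under strict overlap and light tails. Athey, Imbens and Wager (2018) treat the case of a sparse outcome regression. Bradic *et al.* (2019) study approximate sparsity, and Gu *et al.* (2026) study balancing over general classes. Wang and Shah condition on the covariates and use the remaining randomness of the treatment. When $r$ is known there is no such randomness, so we establish balance in the population instead.

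For regression coefficients, Voltarelli and Oliveira (2026) debias the lasso under weak tail conditions with more than four moments. Adamek, Smeekes and Wilms (2023) treat time series with finitely many moments, using compatibility, sparse nodewise regressions and polynomially many regressors. The barrier $s\log K/n$ for independent Gaussian regression is established by Cai and Guo (2017). We know of no earlier determination of the minimax rate for (2) under mixing and moment conditions.

Several ingredients come from other areas. Criterion (4) is the minimax median-of-means of Lecué and Lerasle (2020); see Lerasle and Oliveira (2011) for mixing data. The goal of Step 2 is a form of multiaccuracy, which Kim *et al.* (2022) connect to propensity weighting. Doubling weights after a failed test comes from boosting (Freund and Schapire, 1997) and collaborative learning (Nguyen and Zakynthinou, 2018). Second order recursions for least squares are analyzed by Flammarion and Bach (2015). Our lower bound combines a sparse mixture as in Cai and Guo (2017), a rare event as in Devroye *et al.* (2016), and a chain with long holding times as in Doukhan, Massart and Rio (1994).

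**Notation.** The law of $Z_i=(X_i,Y_i,R_i)$ and the objects $g,h,K,s,\zeta$ may depend on $n$. We write $\|\cdot\|_u$ for the $L^u(\mathbb P)$ norm, $\|f\|=(\mathbb E[\omega f^2])^{1/2}$ and $h^X=\mathbb E[h|X]$. The coefficient $\beta(j)$ is the total variation distance between the joint law of $\{(Z_i)_{i\le0},(Z_i)_{i\ge j}\}$ and the product of its two marginals. Constants in $\lesssim$ and $\asymp$, and generic constants $C$, depend only on the fixed constants in the conditions. In particular, they do not depend on $\varepsilon$. All selections are taken to be measurable.

## 2. HIGH DIMENSIONAL CASE

Fix $C_0\ge1$ and exponents $2\le q\le p\le\infty$ and $1<a\le\infty$ such that $q<\infty$, $p>2$ and $2/q+1/a\le1$.

**Condition D.** $\{Z_i\}$ is strictly stationary and satisfies (1). If $a<\infty$, then $\sum_{j\ge1}j^{a-1}\beta(j)\le C_0$. If $a=\infty$, the data are independent.

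**Condition S.** There is $f_o\in\mathcal G_s$ with $\|\log\omega-f_o\|_\infty\le\eta_n\le n^{-1/2}$.

**Condition M.** $\|h\|+\|\omega h\|_q\le C_0$, and for some $\zeta\ge1$,

$$\|f\|_q+\|\omega f\|_q+\|R(f)\|_q\le C_0\|f\|\quad(f\in\mathcal G),\qquad \|v\|_p\le C_0\zeta\|v\|\quad(v\in\mathcal G_{2s}).$$

The inequality $2/q+1/a\le1$ is the usual requirement for a sample mean to have variance $O(1/n)$. Condition M compares norms of the same function and never involves the size of its coefficients. It thus allows $\mathbb E[gg']$ to be singular or to have diverging eigenvalues. Its second inequality follows from the first when $p=q$ and $\zeta=1$, which is the case described in the abstract.

Define

$$\rho_n=\zeta(d/n)^{1/2+\kappa}.$$

**Theorem 1.** Suppose Conditions D, S and M hold and $\zeta(d/n)^\kappa\to0$. For every $\alpha\in(0,1)$ there are constants $\varepsilon$ and $C_\alpha$, depending only on $(\alpha,C_0,p,q,a)$, such that

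$$\limsup_{n\to\infty}\Pr\{|\hat\theta-\theta|>C_\alpha(n^{-1/2}+\rho_n)\}\le\alpha.$$

The bound holds along every sequence of laws satisfying the conditions, and hence uniformly over them.

For the limit distribution, let $\Omega(f)=\sum_{j\in\mathbb Z}\operatorname{Cov}(\psi_f(Z_0),\psi_f(Z_j))$. Fix $G\ge2$ and split $I$ into $G$ consecutive parts of equal size, after dropping fewer than $G$ observations. Let $\hat S$ be the sample standard deviation of the $G$ versions of (6) computed on these parts.

**Theorem 2.** Suppose Conditions D, S and M hold, and

$$\sqrt n\,\rho_n\to0,\qquad \sqrt n\,\eta_n\to0.\tag{7}$$

Take $\varepsilon=(\sqrt n\rho_n)^{1/5}$.

**(i):** If $2/q+1/a<1$ and $\inf_{f\in\mathcal G}\Omega(f)$ is bounded away from zero, then $\Pr\{\Omega(\hat\mu)\le C\}\to1$ and

$$\frac{\sqrt n(\hat\theta-\theta)}{\sqrt{\Omega(\hat\mu)}}\xrightarrow{d}N(0,1),\qquad \frac{\sqrt G(\hat\theta-\theta)}{\hat S}\xrightarrow{d}t_{G-1}.$$

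**(ii):** Suppose $2/q+1/a<1$ or $(p,q,a)=(\infty,2,\infty)$. If $\|h^X-\mu_*\|\to0$ for some nonrandom $\mu_*\in\mathcal G_s$, then

$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi_{\mu_*}(Z_i)-\theta\}+o_p(1).$$

Part (i) gives a feasible confidence interval of length $O_p(n^{-1/2})$ with no model for $h^X$. The studentization is that of Ibragimov and Müller (2010). For $\zeta=1$, the first condition in (7) reads

$$s\log(K\vee n)=o\big(n^{2\kappa/(1+2\kappa)}\big).\tag{8}$$

Part (ii) covers the setting of Theorem 4 of Qiu and Otsu (2018) whenever $\log n=O(\log K)$. Let $\tilde\zeta_K$ bound the elements of $g$. Their boundedness and eigenvalue assumptions give Condition M with $(p,q,a)=(\infty,2,\infty)$ and $\zeta=\tilde\zeta_K\sqrt s$. Their quantity $\zeta_s$ is at least $\sqrt s$, so their condition (11) implies

$$(s^4\vee\tilde\zeta_Ks^{5/2})\log K=o(\sqrt n),\qquad s\sqrt n\,\eta_n\to0.$$

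Condition (7) asks only for $\tilde\zeta_Ks^{3/2}\log K=o(\sqrt n)$ and $\sqrt n\eta_n\to0$. If Condition M holds with $p=q=4$ and $\zeta=1$, the first requirement becomes $s\log K=o(\sqrt n)$. In their setting $R=r$ and $\|h^X-\mu_*\|_\infty\to0$, so $\psi_{\mu_*}-\theta$ differs from $\omega(h-h^X)$ by a centered variable that vanishes uniformly. We thus obtain their linear representation and their variance, without $\Upsilon$. The supports of $\mu_*$ and $f_o$ may differ.

These results concern statistical possibility. The estimator searches over supports and does not run in polynomial time. Its tuning also uses $(s,p,q,a,\zeta)$.

## 3. LOWER BOUND

Take $g(x)=(1,x')'$, $h(x,y)=y$ and $R=(1,0')'$, as in Example 1. Let $\mathscr P_n$ be the set of laws satisfying Conditions D, S and M with $\eta_n=0$ and $\inf_f\Omega(f)\ge1$. Estimators may be randomized.

**Theorem 3.** Let $p<\infty$, and let $C_0$ be sufficiently large given $(p,q,a)$. Suppose $s\ge2$, $K\ge n\vee s^{2+\iota}$ for a fixed $\iota>0$, and $\zeta(d/n)^\kappa\to0$. Suppose also that either $\zeta=1$, or $\kappa<1/2$ and $\zeta\le(n/d)^{(1/q-1/p)/(1+1/a)}$.

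**(i):** For some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathbb P\in\mathscr P_n}\mathbb P\{|\tilde\theta-\theta|\ge c(n^{-1/2}+\rho_n)\}\ge\frac14.$$

**(ii):** If $\sqrt n\rho_n\not\to0$, no estimator satisfies $\sqrt n(\tilde\theta-\theta)/\sigma_n\xrightarrow{d}N(0,1)$ along every sequence in $\mathscr P_n$, where $\sigma_n>0$ may be random and is bounded by a constant with probability tending to one.

Thus the rate in Theorem 1 and the threshold (8) are exact, including the logarithm. We do not claim sharpness when $p=\infty$. For $p=q$ and $\zeta=1$, some thresholds are as follows.

| Moments | Dependence | Threshold for $s\log K$ |
|---|---|---|
| $q\ge4a/(a-1)$ | $a>1$ | $n^{1/2}$ |
| $q=4$ | $a>2$ | $n^{a/(2a+1)}$ |
| $q=3$ | $a>3$ | $n^{2a/(5a+3)}$ |

The difficult laws have a rare, persistent regime of high volatility, which is entered about $s\log K$ times. That is too few visits to reveal a sparse correlation between the payoff and the returns within the regime, although this correlation affects the price.

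## 4. THEORETICAL APPLICATION: TREATMENT EFFECT

Let $Y=DY(1)+(1-D)Y(0)$ and $\vartheta=\mathbb E[Y(1)-Y(0)]$. Suppose that $D\perp(Y(1),Y(0))\mid X$ and that the propensity score is $\pi=1/\{1+\exp(f_o)\}$ with $f_o\in\mathcal G_s$. Let $\hat\theta_1$ be the estimator for Example 2, tuned as in Theorem 2. Let $\hat\theta_0$ be its counterpart with $D$ and $1-D$ interchanged. Set

$$\hat\vartheta=\mathbb E_I[(2D-1)Y]+\hat\theta_1-\hat\theta_0,\qquad \varphi_{f_1,f_0}=f_1-f_0+\frac{D(Y-f_1)}{\pi}-\frac{(1-D)(Y-f_0)}{1-\pi}.$$

**Corollary 1.** Suppose $\{(D_i,X_i,Y_i)\}$ is stationary and mixing as in Condition D. For some $p<\infty$ and $u\le\infty$, suppose that $\|f\|_p\lesssim\|f\|_2$ on $\mathcal G$ and that $\|Y(1)\|_p$, $\|Y(0)\|_p$ and $\|1/\{\pi(1-\pi)\}\|_u$ are bounded. Define $1/q=1/p+1/u$, and assume $2/q+1/a<1$ and (8).

**(i):** If the long run variance of $\varphi_{f_1,f_0}$ is bounded away from zero over $f_1,f_0\in\mathcal G$, the conclusions of Theorem 2 (i) hold for $\hat\vartheta$, with this variance in place of $\Omega$.

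**(ii):** Suppose the data are independent and each $m_j=\mathbb E[Y(j)|X]$ is within $o(1)$ of $\mathcal G_s$ in $L^2$. If $\Sigma=\operatorname{Var}(\varphi_{m_1,m_0})$ is bounded away from zero, then $\sqrt{n/\Sigma}\,(\hat\vartheta-\vartheta)\xrightarrow{d}N(0,1)$.

Here $\Sigma$ is the efficiency bound of Hahn (1998). For independent data with $2/p+1/u\le1/2$, condition (8) is $s\log(K\vee n)=o(\sqrt n)$. The sparsity range of Wang and Shah (2024) is therefore available without strict overlap, sub-Gaussian tails or restricted eigenvalues.

## 5. THEORETICAL APPLICATION: STOCHASTIC DISCOUNT FACTOR

In Example 1, suppose the marginal law of returns is $N(\Sigma_X\lambda,\Sigma_X)$, where the tangency portfolio $\lambda$ holds at most $s-1$ assets. Then $\omega=\exp(-\lambda'X+\lambda'\Sigma_X\lambda/2)$.

**Corollary 2.** Suppose Condition D holds for some $a>1$. Suppose the squared Sharpe ratio $\lambda'\Sigma_X\lambda$ and each moment of $h$ are bounded in $n$, and $\inf_f\Omega(f)$ is bounded away from zero. If $s\log(K\vee n)=o(\sqrt n)$, then Theorem 2 (i) applies, whatever the covariance matrix $\Sigma_X$.

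Strong factors and redundant assets are thus allowed.

## APPENDIX A. PROOFS FOR HIGH DIMENSIONAL CASE

**Notation.** Throughout, $\varepsilon$ is below a small constant and $n$ is large. Under either theorem,

$$\ell\asymp\varepsilon\sqrt{n/d}\to\infty,\qquad \eta_n\le1/\ell\le\tau=o(\varepsilon^2),\qquad \tau/\ell\lesssim\varepsilon^{-2}\rho_n.\tag{9}$$

For Theorem 2, this follows from $(d/n)^{1/2}\le\zeta(d/n)^\kappa\le\varepsilon^5$, which gives $\tau\lesssim\varepsilon^4$. Since $\beta$ is nonincreasing, $\beta(j)\lesssim j^{-a}$ for $a<\infty$. Hence $\ell\beta(\ell)\to0$.

Let $q'=q/(q-1)$, $q_0=2/(1-1/a)\le q$, $1/\bar q=1/p+1/q$ and $k=1/(1-\kappa)\in(1,2]$. Define

$$\omega_o=\exp(f_o),\qquad \delta=\hat f-f_o,\qquad \tilde\omega=\omega_o\exp([\delta]_1),\qquad \langle f,f'\rangle=\mathbb E[\tilde\omega ff'].$$

Estimated functions are held fixed in population means and norms. We have $|\omega_o/\omega-1|\le2\eta_n$ and $\tilde\omega\asymp\omega$, and $\tilde\omega=\hat\omega$ on $\{|\delta|\le1\}$.

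Since $1/p+\kappa\le1/q'$ and $1/\kappa\ge2$, Hölder's inequality gives, for $v\in\mathcal G_{2s}$,

$$\|v\min(|v|,1)\|_{q'}\le\|v\|_p(\mathbb E[v^2])^\kappa\lesssim\zeta\|v\|^{1+2\kappa}.\tag{10}$$

If $\|\delta\|\lesssim1/\ell$, it follows that

$$\|\delta\min(|\delta|,1)\|_{q'}\lesssim\tau/\ell,\qquad \mathbb P\{|\delta|>1\}\lesssim\min\{(\tau/\ell)^{q'},\ \tau/\ell^2\}.\tag{11}$$

The last bound uses $\mathbb P\{|\delta|>1\}\le\|\delta\|_q\|\delta\min(|\delta|,1)\|_{q'}$.

We use three known facts.

**(F1)** If $Q$ is the decreasing rearrangement of $|F(Z)|$ on $(0,1)$, then $|\operatorname{Cov}(F(Z_0),F(Z_j))|\le2\int_0^{\beta(j)}Q^2$ (Rio, 1993).

**(F2)** Blocks separated by gaps of length $\ell$ can be coupled with independent blocks having the same marginal laws, each differing from its original with probability at most $\beta(\ell)$ (Berbee, 1979). In particular, the joint law of the past and $j$ later blocks is within $j\beta(\ell)$ of the product law in total variation.

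**(F3)** Martingale differences in a Hilbert space satisfy $\mathbb E|\sum_i\xi_i|^k\le C_k\sum_i\mathbb E|\xi_i|^k$ for $1<k\le2$ (Pisier, 1975).

A.1. **Proof of Theorem 1.** By (F2), at a cost $o(1)$ in probability we may take the observations in $I$ to be independent of Steps 1 and 2. Fix an outcome of those steps in the event of Lemma 5 with $f=\delta$. Put $e=h-\hat\mu$ and $\tilde\psi=\tilde\omega e+R(\hat\mu)$. Condition M gives $\|\omega e\|_q+\|\tilde\psi\|_q+\|\psi_{\hat\mu}\|_q\lesssim1$.

Since $\mathbb E[\psi_{\hat\mu}]=\theta$,

$$\mathbb E[\tilde\psi]-\theta=\mathbb E[(\omega_o-\omega)e]+\langle e,\delta\rangle+\mathbb E[\tilde\omega\{1-\exp(-[\delta]_1)-\delta\}e].$$

The first term is $O(\eta_n)$, and the second is $O(\varepsilon^{-2}\tau/\ell)$ by Lemma 5. The expression in braces is at most $3|\delta|\min(|\delta|,1)$ in absolute value, so the third term is $O(\tau/\ell)$ by (11). Thus

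$$|\mathbb E[\tilde\psi]-\theta|\lesssim\eta_n+\varepsilon^{-4}\rho_n.\tag{12}$$

Next,

$$|[\hat\psi]_U-\tilde\psi|\le2U\,\mathbb I\{|\delta|>1\}+|\tilde\psi|\,\mathbb I\{|\tilde\psi|>U\}.$$

By (11) and the choice of $U$, the right side has $L^q$ norm $O(1)$. Its mean is at most a constant times $U(\tau/\ell)^{q'}+U^{1-q}=2\tau/\ell$. Also $\|\tilde\psi-\psi_{\hat\mu}\|_1\lesssim\mathbb E[\omega|e|(\eta_n+|\delta|)]\lesssim1/\ell$. Hence $\Gamma=[\hat\psi]_U-\psi_{\hat\mu}$ satisfies

$$|\mathbb E[\Gamma]|\lesssim\eta_n+\varepsilon^{-4}\rho_n,\qquad \|\Gamma\|_q\lesssim1,\qquad \|\Gamma\|_1\lesssim1/\ell.\tag{13}$$

By Lemma 1 (i), the conditional variance of $\hat\theta$ is $O(1/n)$. The excluded outcomes have probability at most $C\sqrt\varepsilon+o(1)$. Choose $\varepsilon$ with $C\sqrt\varepsilon\le\alpha/2$ and apply Chebyshev's inequality.

A.2. **Proof of Theorem 2.** Now $\varepsilon\to0$, so the event used above has probability tending to one. We argue conditionally along an arbitrary sequence of outcomes in that event, which suffices for the unconditional statements. We first show that

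$$\sqrt n(\hat\theta-\mathbb E_I[\psi_{\hat\mu}])\xrightarrow{p}0,\tag{14}$$

and likewise on each of the $G$ parts of $I$.

The biases in (12) and (13) are $o(n^{-1/2})$, because $\sqrt n\varepsilon^{-4}\rho_n=\varepsilon$. If $2/q+1/a<1$, then $q_0<q$. Interpolation in (13) gives $\|\Gamma\|_{q_0}\to0$, and Lemma 1 (i) proves (14).

If $(p,q,a)=(\infty,2,\infty)$, then $\|\delta\|_\infty\lesssim\zeta/\ell=\tau\to0$. Hence $\hat\psi=\tilde\psi$ and $\|\hat\psi-\psi_{\hat\mu}\|_2\to0$. The probability that any observation is clipped is $O(n/U^2)=O(\varepsilon^6)$. So (12) gives (14).

**Proof of (i).** The proof of Lemma 1 (i) shows that $\Omega(\hat\mu)\lesssim1$. By (14) and Lemma 2, the $G$ partial estimates, centered at $\theta$ and divided by $\{G\Omega(\hat\mu)/|I|\}^{1/2}$, converge to independent standard normal variables. Both limits follow, since $|I|/n\to1$.

**Proof of (ii).** We have $\|\mu_*\|\lesssim1$. Apply Lemma 5 also with $f=\mu_*$. Because $\tilde\omega$ and $b=\mu_*-\hat\mu$ are functions of $X$,

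$$\langle b,b\rangle=\langle h-\hat\mu,\mu_*\rangle-\langle h-\hat\mu,\hat\mu\rangle-\langle h^X-\mu_*,b\rangle\lesssim\tau/\varepsilon^2+\sqrt\varepsilon+\|h^X-\mu_*\|\to0.$$

Thus $\psi_{\hat\mu}-\psi_{\mu_*}=\omega b-R(b)$ is centered and tends to zero in $L^q$. By Lemma 1 (i), we may replace $\hat\mu$ by $\mu_*$ in (14). The same lemma shows that the $o(n)$ observations outside $I$ contribute negligibly to the normalized sum of $\psi_{\mu_*}-\theta$.

A.3. **Proofs of the corollaries.**

**Proof of Corollary 1.** In the problem for the treated, the squared weighted norm of $Df$ is $\mathbb E[(1-\pi)f^2]$. Hölder's inequality gives $\|f/\{\pi(1-\pi)\}\|_q\lesssim\|f\|_2$. By the Cauchy–Schwarz inequality,

$$\|f\|_2^2\le(\mathbb E[(1-\pi)f^2])^{1/2}\|f/(1-\pi)\|_2\lesssim(\mathbb E[(1-\pi)f^2])^{1/2}\|f\|_2.$$

The two norms are therefore equivalent, and Condition M holds with $\zeta=1$. The problem for the controls is symmetric. Combining the two expansions (14) shows that $\hat\vartheta=\mathbb E_I[\varphi_{\hat\mu_1,\hat\mu_0}]+o_p(n^{-1/2})$, where $\hat\mu_1,\hat\mu_0\in\mathcal G$ have the coefficients produced by Step 2. Lemma 2 gives (i).

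For (ii), let $f_j\in\mathcal G_s$ approximate $m_j$. Theorem 2 (ii) gives the expansion with $\varphi_{f_1,f_0}$. Each $f_j-m_j$ is bounded in $L^p$ and vanishes in $L^2$, so it vanishes in $L^{p'}$ for every $p'<p$. Since $1/p+1/u<1/2$, the centered difference $\varphi_{f_1,f_0}-\varphi_{m_1,m_0}$ vanishes in $L^2$. Lemma 2 completes the proof.

**Proof of Corollary 2.** Under $\omega\,d\mathbb P$, $X$ is $N(0,\Sigma_X)$. For $f=c+b'X$ we thus have $\|f\|^2=c^2+b'\Sigma_Xb$. Under $\mathbb P$, $f$ is normal with mean and standard deviation $O(\|f\|)$, and each moment of $\omega$ is bounded. Condition M therefore holds with $\zeta=1$ and $p=q=4/(1-1/a)$. For these values $\kappa=1/2$ and $2/q+1/a<1$.

A.4. **Lemmas.**

**Lemma 1.** Under Condition D, for every finite index set $B$:

**(i):** $\operatorname{Var}(\mathbb E_B[F])\lesssim\|F\|_{q_0}^2/|B|$ for scalar $F$;

**(ii):** $(\mathbb E|\mathbb E_B[F]-\mathbb E[F]|^k)^{1/k}\lesssim|B|^{-\kappa}\|F\|_{\bar q}$ for $F$ with values in a Euclidean space of any dimension.

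**Lemma 2.** Suppose Condition D holds, $2/q+1/a<1$, $\|F_n\|_q\lesssim1$, and the long run variance of $F_n$ is bounded away from zero. Then the centered sums of $F_n$ over $G$ disjoint intervals of length $\asymp n$, standardized by their lengths and this variance, converge to independent standard normal variables.

The remaining lemmas assume Conditions D, S and M and (9).

**Lemma 3.** There is an event $\mathcal E$, determined by Step 1 and of probability at least $1-\varepsilon-o(1)$, on which $\|\delta\|\lesssim1/\ell$ and $|v|_*\asymp\|v\|$ for all $v\in\mathcal G_{2s}$.

**Lemma 4.** Fix an outcome in $\mathcal E$ and a distribution $\nu$ on $V$. Run one round of Step 2 with $\nu$, with independent blocks, and with $\tilde\omega$ in place of $\hat\omega$. Let $\mu$ be its output and $\mathcal F$ the flagged set. Then:

**(i):** $\mathbb E[\nu(\mathcal F)]\lesssim\varepsilon$;

**(ii):** $\Pr\{v\notin\mathcal F,\ |\langle h-\mu,v\rangle|>2\tau/\varepsilon^2\}\lesssim\varepsilon^2$ for each $v\in V$;

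**(iii):** with probability at least $1-C\sqrt\varepsilon$, $\|\mu\|\le C$ and $\langle h-\mu,\mu\rangle\ge-C\sqrt\varepsilon$.

**Lemma 5.** Let $f\in\mathcal G_{2s}$ depend on the data only through Step 1. With probability at least $1-C\sqrt\varepsilon-o(1)$, the event $\mathcal E$ occurs and

$$\|\hat\mu\|\le C,\qquad \langle h-\hat\mu,\hat\mu\rangle\ge-C\sqrt\varepsilon,\qquad |\langle h-\hat\mu,f\rangle|\le C\varepsilon^{-2}\tau\|f\|.$$

**Proof of Lemma 1 (i).** The independent case is immediate. Otherwise let $N(x)=\#\{j\ge1:\beta(j)>x\}$, so that $\int_0^1N^a\le a\sum_jj^{a-1}\beta(j)\le aC_0$. By (F1) and Hölder's inequality, the sum of all absolute autocovariances is at most $\|F\|_2^2+4\int_0^1NQ^2\lesssim\|F\|_{q_0}^2$.

**Proof of Lemma 1 (ii).** The map $F\mapsto\mathbb E_B[F]-\mathbb E[F]$ has norm at most $2$ from $L^1$ to $L^1$, and $O(|B|^{-1/2})$ from $L^{q_0}$ to $L^2$. By the Riesz–Thorin theorem with parameter $2\kappa$, it has norm $O(|B|^{-\kappa})$ from $L^w$ to $L^k$, where $1/w=1-\kappa(1+1/a)\ge1/\bar q$. This proves the scalar case. For vector $F$, apply that case to $\xi'F$ with an independent standard normal vector $\xi$. Integrate the $k$-th power over $\xi$ and use Jensen's inequality, noting that $k\le\bar q<\infty$.

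**Proof of Lemma 2.** For independent data this is Lyapunov's theorem. Otherwise (F1) bounds the $j$-th autocovariance by $Cj^{-a(1-2/q)}$, which is summable. So normalized variances over intervals of growing length approach the long run variance uniformly in $n$.

Clipping $F_n$ at $\log n$ changes it by $o(1)$ in $L^{q_0}$, which is negligible by Lemma 1 (i). Cut each interval into blocks of length $\lfloor\sqrt n/\log^2n\rfloor$, each followed by a gap of length $\lfloor\sqrt n/\log^3n\rfloor$. Gaps and incomplete blocks are negligible by the same lemma. As $a>1$, (F2) makes the blocks independent at a total cost $o(1)$. Each block sum is bounded by $o(\sqrt n)$, so Lindeberg's theorem applies.

**Proof of Lemma 3.** If $\|v\|=0$, then $v$ and $R(v)$ vanish almost surely. We work modulo this subspace. For $\|v\|=1$, Condition M and $1\le\|\omega v\|_2\|v\|_2$ give $C_0^{-1}\le\|v\|_2\le C_0$.

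Let $\varrho=C_1/\ell$, with $C_1\ge1$ chosen below. For a long block $B$ and a unit vector $v\in\mathcal G_{2s}$, define

$$\Delta_1=|\mathbb E_B[v^2]-\mathbb E[v^2]|,\qquad \Delta_2=|\mathbb E_B[\omega_ov-R(v)]|,\qquad \Delta_3=|\mathbb E_B[\omega_o\min(v^2,|v|/\varrho)]-1|.$$

We have $\|(1+\omega_o)v^2\|_{\bar q}\lesssim\zeta$. Applying (10) to $\varrho v$ gives $\mathbb E[\omega_ov^2\mathbb I\{\varrho|v|>1\}]\lesssim\zeta\varrho^{2\kappa}\le C_1\tau$. Therefore Lemma 1 and (1) yield

$$\mathbb E[\Delta_1]\lesssim\tau,\qquad \mathbb E[\Delta_2]\lesssim1/\ell,\qquad \mathbb E[\Delta_3]\lesssim C_1\tau.\tag{15}$$

For each support take an $n^{-2}$-net of its unit sphere. There are at most $K^{2s}(3n^2)^{2s}\le\exp(8d)$ net points in total. For an orthonormal basis $(v_j)$ of the functions on that support, put $F_1^2=\sum_jv_j^2$ and $F_2^2=\sum_j\{\omega_ov_j-R(v_j)\}^2$. On the sphere, each $\Delta_i$ is Lipschitz with constant

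$$C+\mathbb E_B[2(1+\omega_o)F_1^2+F_2],$$

whose mean is $O(s)$. Hence (15) still holds for the suprema over the $n^{-2}$-neighborhood of a net point in its sphere.

By Markov's inequality and $\tau\to0$, there is $C_2\ge1$, not depending on $C_1$, such that with probability at least $7/8$,

$$\Delta_1\le1/(2C_0^2),\qquad \Delta_2\le C_2/\ell,\qquad \Delta_3\le1/2\tag{16}$$

throughout that neighborhood.

Couple the $T$ blocks with independent ones by (F2). With probability at least $1-4\beta(\ell)$, fewer than $T/4$ blocks are changed. By Hoeffding's inequality, the probability that some neighborhood fails (16) on at least $T/4$ independent blocks is at most $\exp(8d-T/32)\le\varepsilon$. Let $\mathcal E$ be the event that every unit $v\in\mathcal G_{2s}$ satisfies (16) on a majority of the original blocks. It has the stated probability, and the bound on $\Delta_1$ gives $|v|_*\asymp\|v\|$.

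On a block satisfying (16), consider

$$\Phi(x)=\mathbb E_B[L_{f_o+xv}-L_{f_o}]=\mathbb E_B[\omega_o\{\exp(xv)-1-xv\}]+x\,\mathbb E_B[\omega_ov-R(v)].$$

Take $C_1=24C_2$ and $\Lambda=C_2\varrho/\ell\ge\ell^{-2}$. Since $\exp(y)-1-y\ge\min(y^2,|y|)/3$, we have $\Phi\ge-\Lambda$ on $[0,\varrho]$ and $\Phi(\varrho)\ge\varrho^2/6-\Lambda=3\Lambda$. Convexity and $\Phi(0)=0$ give $\Phi\ge3\Lambda$ on $[\varrho,\infty)$.

On $\mathcal E$ these bounds pass to the median. The criterion (4) is thus at most $\Lambda$ at $f_o$, and at least $3\Lambda$ whenever $\|f-f_o\|\ge\varrho$. Hence $\|\delta\|<\varrho$.

**Proof of Lemma 4.** Let $\mathcal H=L^2(\tilde\omega\,d\mathbb P)$, with norm $|\cdot|_{\mathcal H}\asymp\|\cdot\|$. Define $J:L^2(\nu)\to\mathcal H$ by $Jz=\sum_v\nu(v)z(v)v$. Then $(J^*f)(v)=\langle f,v\rangle$. Since $\|v\|\lesssim1$ on $V$, the positive operator $A=JJ^*$ has bounded norm. Since $\gamma\le\varepsilon^2$, there is a self-adjoint $\Theta$ with spectrum in $[0,\pi/2]$ such that

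$$\gamma A=4\sin^2(\Theta/2)=2-2\cos\Theta.$$

Put $e_j=h-\mu^j$ and $z_j(v)=\mathbb E_{B_j}[\tilde\omega e_jv]-\langle e_j,v\rangle$, with an extra factor $1/2$ for $j=0$. The $z_j$ are martingale differences in $L^2(\nu)$. Minkowski's inequality gives $\|(\sum_v\nu(v)v^2)^{1/2}\|_p\lesssim\zeta$, and Condition M gives $\|\tilde\omega e_j\|_q\lesssim1+|e_j|_{\mathcal H}$. By Lemma 1 (ii),

$$\big(\mathbb E[\,|z_j|_{L^2(\nu)}^k\mid B_0,\dots,B_{j-1}]\big)^{1/k}\lesssim\zeta\ell^{-\kappa}(1+|e_j|_{\mathcal H}).\tag{17}$$

Recursion (5) becomes $e_1=(\cos\Theta)h-\gamma Jz_0$ and $e_{j+1}=2(\cos\Theta)e_j-e_{j-1}-\gamma Jz_j$. Its solution is

$$e_j=\cos(j\Theta)h+\chi_j,\qquad \chi_j=-\gamma\sum_{i<j}\frac{\sin((j-i)\Theta)}{\sin\Theta}Jz_i,\tag{18}$$

where the ratios are extended continuously at zero.

First we bound $\chi_j$. By polar decomposition, $J=A^{1/2}W$ for a contraction $W$. Each operator applied to $z_i$ in (18) therefore has norm at most

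$$\sup_{0<x\le\pi/2}\frac{2\sqrt\gamma\sin(x/2)}{\sin x}=\sqrt{2\gamma}.$$

Let $y=\max_{j<\ell}(\mathbb E|\chi_j|_{\mathcal H}^k)^{1/k}$, which is finite by induction. From (F3) and (17),

$$y\lesssim\sqrt\gamma\,\ell^{1-\kappa}\zeta\ell^{-\kappa}(1+y)=\varepsilon(1+y).$$

So $y\lesssim\varepsilon$, and $(\mathbb E|z_j|_{L^2(\nu)}^k)^{1/k}\lesssim\zeta\ell^{-\kappa}$.

Next we average over $j$. The weights $w_j$ sum to one, and Fejér's identity gives

$$h-\mu=F(\Theta)h+\chi,\qquad F(x)=\Big\{\frac{\sin(\ell x/2)}{\ell\sin(x/2)}\Big\}^2\in[0,1],\qquad \chi=\sum_jw_j\chi_j.$$

Here $\mathbb E|\chi|_{\mathcal H}\lesssim\varepsilon$. Since $\langle F(\Theta)h,h-F(\Theta)h\rangle\ge0$, Part (iii) holds on the event $|\chi|_{\mathcal H}\le\sqrt\varepsilon$.

We now bound the imbalance $J^*(h-\mu)$. Because $F(x)\sin(x/2)\le1/\ell$,

$$|J^*F(\Theta)h|_{L^2(\nu)}\le\frac{2|h|_{\mathcal H}}{\ell\sqrt\gamma}\lesssim\frac\tau\varepsilon.$$

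The weights $w_1,w_2,\dots$ decrease and are at most $2/\ell$. Summation by parts gives

$$\Big|\sum_{j>i}w_j\sin((j-i)x)\Big|\le\frac{2}{\ell\sin(x/2)}.$$

Hence $J^*\chi=\sum_iM_iz_i$ for nonrandom operators $M_i$ with norms at most

$$\sup_{0<x\le\pi/2}\frac{4\sin^2(x/2)}{\sin x}\cdot\frac{2}{\ell\sin(x/2)}\le\frac6\ell.$$

By (F3), $\mathbb E|J^*\chi|_{L^2(\nu)}\lesssim\ell^{-1}\ell^{1-\kappa}\zeta\ell^{-\kappa}=\tau$. Therefore

$$\mathbb E\Big[\sum_v\nu(v)|\langle h-\mu,v\rangle|\Big]\lesssim\tau/\varepsilon.\tag{19}$$

Finally, the long block $B$ is independent of $\mu$, and $\mathbb E\|\mu\|\lesssim1$. Lemma 1 (ii) gives, for every $v\in V$,

$$\mathbb E\big|\mathbb E_B[\tilde\omega(h-\mu)v]-\langle h-\mu,v\rangle\big|\lesssim\tau.\tag{20}$$

Markov's inequality yields (i) from (19) and (20), and (ii) from (20).

**Proof of Lemma 5.** By (F2), the blocks of round $t$ can be made independent of each other and of the past at a cost $\ell\beta(\ell)$ in total variation. On $\mathcal E$, (11) then shows that $\hat\omega=\tilde\omega$ at all of the at most $2\ell^2$ observations of the round, except with probability $O(\tau)$. All conclusions of Lemma 4 concern means of variables with values in $[0,1]$. They thus hold for each actual round, restricted to $\mathcal E$, with an added error $o(1)$ that is uniform in $t$. No joint coupling of the rounds is needed.

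On $\mathcal E$, norm equivalence and a volume bound show that Step 1 selects at most $(Cn)^{2s}<n^{4s}$ functions on each support. The selection is therefore maximal. If $\|f\|>0$, there is $v_*\in V$, determined by Step 1, with $\|f/|f|_*-v_*\|\lesssim1/n$. If $\|f\|=0$, take any $v_*$.

Let $\mathcal F_t$ be the set flagged in round $t$. In that round $\sum_v2^{N_t(v)}$ is multiplied by $1+\nu_t(\mathcal F_t)$. Hence, on every sample path,

$$\log2\sum_{t=1}^T\mathbb I\{v_*\in\mathcal F_t\}\le\log|V|+\sum_{t=1}^T\nu_t(\mathcal F_t).$$

Take expectations on $\mathcal E$. By Lemma 4 (i) and $\log|V|\le6\varepsilon T$,

$$\frac1T\sum_{t=1}^T\Pr\{\mathcal E,\ v_*\in\mathcal F_t\}\le C\varepsilon+o(1).$$

Combine this with Lemma 3 and Lemma 4 (ii) and (iii). With probability at least $1-C\sqrt\varepsilon-o(1)$, the randomly chosen round satisfies the first two assertions and $|\langle h-\hat\mu,v_*\rangle|\le2\tau/\varepsilon^2$. The third assertion follows from the choice of $v_*$ and $1/n\le\tau$.

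## APPENDIX B. PROOF FOR LOWER BOUND

**Notation.** Let $t=(c_0d/n)^{1/2}$ for a small constant $c_0\le1$. Define

$$(\phi,H,b)=\begin{cases}\big(t^{2/(1+1/a)},\ \zeta\phi^{-1/p},\ 1/2\big)&\text{if }\kappa<1/2,\\(1,\ 1,\ t)&\text{if }\kappa=1/2,\end{cases}\qquad L=\phi^{-1/a}.$$

The assumption on $\zeta$ gives $1\le H\le\phi^{-1/q}$, and hence $Ht\le1$.

B.1. **Proof of Theorem 3.**

**Construction.** For a unit vector $u\in\mathbb R^{K-1}$ with $s-1$ nonzero entries, define a random state $W$. With probability $1-\phi$, $W=0$. Otherwise $W=(\xi,N)$, where

$$\xi\sim N(-Htu,I),\qquad N=b(u'\xi+Ht)+\sqrt{1-b^2}\,N_0,$$

and $N_0$ is an independent standard normal variable. Let $\{W_i\}$ be the stationary chain that draws a fresh state with probability $1/L$ and otherwise keeps its state. Independently, draw i.i.d. variables $\xi_i^0\sim N(-tu,I)$ and $\epsilon_i\sim N(0,1)$. Set

$$(X_i,Y_i)=\begin{cases}(\xi_i^0,\ \epsilon_i)&\text{if }W_i=0,\\(H\xi,\ \phi^{-1/q}N+\epsilon_i)&\text{if }W_i=(\xi,N).\end{cases}$$

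Call this law $\mathbb P_u$. Let $\mathbb P_0$ be the law with the same $(\phi,H,L)$ but with $t$ and $b$ replaced by zero.

**Verification of the conditions.** After $j$ steps, the chain has kept its initial draw with probability $(1-1/L)^j$, and otherwise has the stationary law. That law has an atom of mass $1-\phi$ at zero. Hence $\beta(j)\le2\phi(1-1/L)^j$, and $\sum_jj^{a-1}\beta(j)\lesssim\phi L^a=1$ for $a<\infty$. For $a=\infty$ we have $L=1$ and the data are independent.

Take $\omega=c_t\exp(tu'X)$, where $c_t\in[1,\exp(1/2)]$ makes $\mathbb E[\omega]=1$. Under $\omega\,d\mathbb P_u$, $X$ is $N(0,I)$ given $W=0$ and $N(0,H^2I)$ given $W\ne0$. Thus (1) and Condition S hold.

For $f=\lambda_0+\lambda'X$ we have $\|f\|^2\ge\lambda_0^2+|\lambda|^2$ and $R(f)=\lambda_0$. Since $Ht\le1$, each moment of $\omega$ is bounded within each regime. Consequently,

$$\|f\|_q+\|\omega f\|_q\lesssim(1+\phi^{1/q}H)\|f\|\lesssim\|f\|,\qquad \|f\|_p\lesssim(1+\phi^{1/p}H)\|f\|\lesssim\zeta\|f\|.$$

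Similarly, $\|h\|+\|\omega h\|_q\lesssim1$. The terms $\omega(X_i)\epsilon_i$ are serially uncorrelated, and are uncorrelated with the rest of $\psi_f$ at all lags. So $\Omega(f)\ge\mathbb E[\omega^2]\ge1$. Hence $\mathbb P_u\in\mathscr P_n$, and the same argument gives $\mathbb P_0\in\mathscr P_n$.

**Separation.** We have $\theta(\mathbb P_0)=0$. Under $\omega\,d\mathbb P_u$, the event $W\ne0$ has probability at least $\phi\exp(-1/2)$, and the conditional mean of $N$ is $bHt$. Therefore

$$\theta(\mathbb P_u)\ge\exp(-1/2)\,\phi^{1-1/q}bHt\ge c_1\rho_n,\tag{21}$$

where $c_1>0$ depends only on $c_0$ and $\kappa$.

**Indistinguishability.** Form $s-1$ disjoint groups of $m=\lfloor(K-1)/(s-1)\rfloor$ coordinates. Draw $u$ by choosing one coordinate uniformly from each group and giving it the value $(s-1)^{-1/2}$. Let $\bar{\mathbb P}$ be the resulting mixture of the laws $\mathbb P_u$.

Reveal the refresh times, the states $W_i$ and the noises $\epsilon_i$. This can only increase total variation. Condition on the refresh times and the indicators $\mathbb I\{W_i\ne0\}$, whose law is common to all hypotheses. The informative data are then at most $n$ independent copies of $\xi^0$ and $n_1$ independent nonzero states. If $\kappa<1/2$, then $\phi/L=t^2$ and $nt^2\to\infty$, so $n_1\le2nt^2$ with probability tending to one. If $\kappa=1/2$, then $n_1=n$.

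Let $u,\tilde u$ be two prior draws and $z=u'\tilde u\in[0,1]$. For one copy of $\xi^0$, the product of the two likelihood ratios has null mean $\exp(t^2z)$.

For a nonzero state, the likelihood ratio is a function of $(u'\xi,N)$. It compares the bivariate normal law with mean $(-Ht,0)$, unit variances and correlation $b$ to the standard one. Its null variance $\chi^2$ is a smooth nonnegative function of $(Ht,b)$ for $|b|<1$ and vanishes at the origin. So $\chi^2\lesssim H^2t^2+b^2$ for $Ht\le1$ and $b\le1/2$.

Since $N$ is standard normal under both laws, this ratio has null conditional mean one given $N$. Expand it in Hermite polynomials of $u'\xi$, given $N$. Terms of degree $j\ge1$ acquire the factor $z^j\le z$, so the product of the two ratios has null mean at most $1+z\chi^2$. In both cases, $n_1\chi^2\lesssim nt^2=c_0d$ with probability tending to one.

On that event, the conditional second moment of the mixture likelihood ratio is at most $\mathbb E[\exp(Cc_0dz)]$. Now $(s-1)z$ is binomial with parameters $(s-1,1/m)$, and $d/(s-1)\le2\log K$. Hence

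$$\mathbb E[\exp(Cc_0dz)]\le(1+K^{2Cc_0}/m)^{s}\le\exp(2s^2K^{2Cc_0-1})\to1,$$

provided $c_0$ is small relative to $\iota$. It follows that the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ tends to zero.

**Conclusion.** Together with (21), this shows that every estimator has error at least $c_1\rho_n/2$ with probability at least $1/2-o(1)$ under some law in $\mathscr P_n$.

Next compare $\mathbb P_0$ with the law obtained by adding $1/(2\sqrt n)$ to each $\epsilon_i$. This law also belongs to $\mathscr P_n$, and its parameter is $1/(2\sqrt n)$. By Pinsker's inequality it is within $1/4$ of $\mathbb P_0$ in total variation. So an error of at least $1/(4\sqrt n)$ has probability at least $3/8$ under one of the two laws. The two bounds give (i).

For (ii), pass to a subsequence on which $\sqrt n\rho_n$ is bounded away from zero, and suppose $\tilde\theta$ has the stated property. Then $\mathbb P_0\{\tilde\theta\le0\}\to1/2$. By the total variation bound, there are $u_n$ with $\mathbb P_{u_n}\{\tilde\theta\le0\}\ge1/2-o(1)$. But (21), the bound on $\sigma_n$ and asymptotic normality under $\mathbb P_{u_n}$ imply $\limsup_n\mathbb P_{u_n}\{\tilde\theta\le0\}<1/2$. This is a contradiction.
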